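# The controller order needed for robust monotonic tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one finite-order linear controller can make every member of a family of plants track a step monotonically, and how large its order must be. The plants are continuous-time, single-input single-output, rational and strictly proper, with at most $n_{\rm o}$ poles and $m$ zeros. The family is otherwise arbitrary. For a prescribed decay rate $\alpha>0$, a controller exists if and only if the problem without monotonicity is solvable and the plant zeros avoid a sector around the ray $(-\alpha,\infty)$. Our main result determines the least closed-loop order up to factors depending only on $m$. It is the least order needed without monotonicity plus an explicit density, of Beurling–Malliavin type, of the set of plant zeros. For a pair of zeros at a small angle $\theta$ from the ray, this density is of order $1/\theta$ if the pair is known, and of order $1/\theta^2$ if its distance from $-\alpha$ is uncertain by a fixed factor.

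**Index Terms.** Linear control systems, Monotonic tracking, Robust control, Controller order, Non-minimum-phase zeros.

## I. Introduction

Many limits of feedback performance can be read from the poles and zeros of a plant [1]. In practice these are known only approximately, and one controller must serve all the plants consistent with the model. This paper finds the resulting limits when the step response is required to be monotonic.

### A. Monotonic tracking of uncertain plants

Darbha [2] proved that a known rational plant admits monotonic tracking exactly when it has no zero on $[0,\infty)$. Design methods for known plants include output feedback [3], state feedback [4] and PID tuning [5]. Robust non-overshooting tracking has also been approached with sliding modes [6].

The closest work is that of Taghavian [7], who gave an exact feasibility test for a known plant at a given controller order and decay rate. His controllers have a constant feedforward numerator, and he showed that their closed-loop poles can be taken real and equal.

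For a family of plants, two difficulties arise. The closed-loop poles can no longer be assigned, since they vary with the plant. The feedforward numerator must also suit all plants at once. We know of no earlier characterization of the order needed in this setting.

### B. The role of complex zeros

Suppose the plant has just two zeros $z,\bar z$, and let $\theta=|\arg(z+\alpha)|<\pi/2$. By [7], a controller with constant feedforward numerator needs
$$n>2+\cot^2\theta \tag{1}$$
closed-loop poles to decay faster than $e^{-\alpha t}$. This leaves open whether the quadratic growth in $1/\theta$ is caused by the plant or by the controller structure. We show that the answer depends on how well the zeros are known.

### C. Contributions

Theorem 1 determines the least closed-loop order for an arbitrary family with at most $n_{\rm o}$ poles and $m$ zeros, up to factors depending only on $m$. Its lower bound holds for every finite-order linear two-parameter controller.

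The order splits into two terms. The first is the order needed for robust stability and zero steady-state error. We do not compute it; even simultaneous stabilization of three plants has no rational test [8]. The second is the cost of monotonicity, and it is an explicit function of the set of zeros. The feasibility conditions and the trade-off with the decay rate follow from it.

Several ideas come from earlier work. Measuring overloaded intervals by the sum of their squared lengths is due to Beurling and Malliavin [9]. Obtaining positivity from a large power is the method of De Angelis [10], used by Bergweiler and Eremenko [11], and it rests on saddle-point estimates like those of Hayman [12]. Here the power must be bounded by an absolute constant, uniformly over the family. The repeated real pole of our prefilter comes from [7].

### D. Organization

Section II states the problem and defines the density. Section III proves the main theorem from lemmas whose proofs are in the Appendix. Section IV derives the resulting limitations, and Section V concludes.

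### E. Notation

The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. For an interval $I$, $|I|$ is its length, $kI$ is the concentric interval of length $k|I|$, and $\langle g\rangle_I$ is the average of $g$ on $I$. Intervals are called disjoint when their interiors are.

## II. Robust monotonic tracking control

### A. Problem statement

Fix integers $1\le m\le n_{\rm o}$. Let $\mathcal P$ be a nonempty set of plants $B/A$, where $A$ and $B\ne0$ are coprime real polynomials, $A$ is monic, and
$$\deg B<\deg A\le n_{\rm o},\qquad \deg B\le m .$$
Let $Z_{\mathcal P}$ be the set of all zeros of all these plants.

A linear two-parameter controller with $n_c$ states has the form
$$U(s)=\frac{N(s)R(s)-F(s)Y(s)}{G(s)}, \tag{2}$$
where $G$ is monic of degree $n_c$ and $\deg N,\deg F\le n_c$. Conversely, every such law can be realized with $n_c$ states. The closed-loop transfer function and characteristic polynomial are
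$$H=\frac{BN}{\chi},\qquad \chi=AG+BF .$$

**Problem 1.** Given $\alpha>0$, find one controller (2) such that, for every plant in $\mathcal P$:

- (i) all roots of $\chi$ lie in $\operatorname{Re}s\le-\alpha$;
- (ii) the step response of $H$ is nondecreasing;
- (iii) $H(0)=1$.

Let $n^\star(\alpha)$ be the least order of a solution. Let $n_{\rm reg}(\alpha)$ be the least order of a controller that satisfies (i) and (iii) for every plant. Either number is $\infty$ if there is no such controller.

### B. Problem objectives

We call a nonzero strictly proper transfer function *externally positive* if its impulse response is nonnegative. Objective (ii) asks for this property, which is preserved under products.

If $H$ is externally positive and has no pole in $\operatorname{Re}s>0$, its Laplace integral shows that on $x>0$
$$H(x)>0,\qquad |H(x+iy)|\le H(x),\qquad \log H(x)\ \text{is convex}. \tag{3}$$

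### C. A density of the plant zeros

For $Z\subset\mathbb C$ and $x=e^\xi>0$, put
$$d(x)=\operatorname{dist}(x,Z),\qquad \delta(\xi)=\min\{1,d(x)/x\},\qquad g(\xi)=\delta(\xi)^{-2}.$$
Thus $g$ is large where $Z$ comes relatively close to the positive axis. Since $d$ is 1-Lipschitz, $\delta$ is 2-Lipschitz. For empty $Z$ we take $\delta=1$.

**Definition 1.** The density of $Z$ is
$$\Lambda(Z)=\sup\Big\{\min_j\,\langle g\rangle_{I_j}\ :\ \sum_j|I_j|^2\ge1\Big\}, \tag{4}$$
where the supremum is over finite families of disjoint bounded intervals.

**Proposition 1.** If $\delta_*=\inf\delta$, then $\max\{1,1/(3\delta_*)\}\le\Lambda(Z)\le1/\delta_*^2$.

*Proof.* We have $1\le g\le\delta_*^{-2}$. Also, for every $\xi$,
$$\langle g\rangle_{[\xi,\xi+1]}\ge\int_0^1(\delta(\xi)+2\tau)^{-2}d\tau\ge\frac1{3\delta(\xi)}.\qquad\square$$

## III. Feasibility

In the lemmas of this section, the point $-\alpha$ has been moved to the origin. The first lemma gives the lower bound. It allows the denominator to depend on the plant in any way, so it covers every effect of feedback.

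**Lemma 1.** Let $n\ge m$ and let $N$ be a real polynomial. Consider a nonempty family of pairs $(B,\chi)$ of real polynomials with $\deg B\le m$ and $\deg\chi\le n$. Suppose that no $\chi$ has a root in $\operatorname{Re}s>0$ and that every $BN/\chi$ is externally positive. Then the set $Z$ of all roots of all the $B$ satisfies $\Lambda(Z)\le Cmn$.

*Proof.* See Appendix B.

For the upper bound we build a prefilter from a repeated pole and the polynomials
$$S_k(s)=\prod_{l=1}^k\Big(1+\frac{s^2}{l^2}\Big).$$
By (3), a positive system must be largest on the real axis along each vertical line. The next lemma shows that $S_k$ helps with this near $x=0$, at a cost that is spread over $|x|\lesssim k$.

**Lemma 2.** For $k\ge1$ and real $x,y$,
$$\log\frac{|S_k(x+iy)|}{S_k(x)}\le-\frac12\log\Big(1+\frac{y^2}{1+x^2}\Big)+Ck\log\Big(1+\frac{y^2}{k^2+x^2}\Big). \tag{5}$$
In the disc $|s-x|\le\frac14\sqrt{1+x^2}$, the polynomial $S_k$ has no zero and
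$$|(\log S_k)''(s)|\le\frac{C}{1+x^2}+\frac{Ck}{k^2+x^2}. \tag{6}$$

*Proof.* See Appendix C.

We place scaled copies of $S_k$ where $Z$ approaches the axis. Their degrees must be large enough for the repeated pole to cover all their costs together, yet have a small sum.

**Lemma 3.** Suppose $\lambda:=2\Lambda(Z)<\infty$. There are finitely many $x_j,r_j>0$ and integers $k_j\ge1$, possibly none, such that for all $x>0$
$$V(x):=\frac{\lambda}{x^2}+\sum_j\frac1{r_j^2+(x-x_j)^2}\ge\frac{c}{d(x)^2}, \tag{7}$$
$$\sum_jk_j\le C\lambda,\qquad \sum_j\frac{k_j}{k_j^2r_j^2+(x-x_j)^2}\le\frac{C\lambda}{x^2}. \tag{8}$$

*Proof.* See Appendix D.

**Lemma 4.** Suppose $\Lambda(Z)<\infty$. There is a real rational function $\Pi$ of order at most $C\Lambda(Z)$, with its only pole at $0$, such that $b\Pi$ is externally positive for every monic real polynomial $b$ of degree at most two whose roots lie in $Z$.

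*Proof.* See Appendix E.

**Theorem 1.** There is an absolute constant $C$ such that, for every family $\mathcal P$ as in Section II-A and every $\alpha>0$,
$$\max\Big\{n_{\rm reg}(\alpha),\ \frac{\Lambda_\alpha}{Cm}-n_{\rm o}\Big\}\ \le\ n^\star(\alpha)\ \le\ \frac{3n_{\rm reg}(\alpha)+n_{\rm o}}2+Cm\Lambda_\alpha, \tag{9}$$
where $\Lambda_\alpha=\Lambda(Z_{\mathcal P}+\alpha)$. In particular, $n_{\rm o}+n^\star(\alpha)$ and $n_{\rm o}+n_{\rm reg}(\alpha)+\Lambda_\alpha$ agree up to factors that depend only on $m$.

*Proof.* *Lower bound.* Clearly $n^\star\ge n_{\rm reg}$. Suppose a controller of order $n_c$ solves Problem 1. Each $H(s-\alpha)$ has impulse response $e^{\alpha t}h(t)\ge0$, where $h$ is the impulse response of $H$. Apply Lemma 1 to the shifted polynomials with $n=n_{\rm o}+n_c$. This gives $\Lambda_\alpha\le Cm(n_{\rm o}+n_c)$.

*Upper bound.* Assume the right side of (9) is finite. Let $(N,F,G)$ satisfy (i) and (iii) with order $n_{\rm reg}$. Take $\Pi$ from Lemma 4 for $Z=Z_{\mathcal P}+\alpha$, and define
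$$\Phi(s)=\frac{\Pi(s+\alpha)^{\lceil m/2\rceil}}{(s+\alpha)^q},\qquad q=\Big\lfloor\frac{n_{\rm o}+n_{\rm reg}}2\Big\rfloor .$$
Keep $F$ and $G$, and replace $N$ by $N(0)\Phi(s)/\Phi(0)$. After clearing denominators, this is a controller (2) whose order is bounded as in (9). Its additional closed-loop poles are at $-\alpha$, and
$$H(s)=\frac{N(0)B(s)\Phi(s)}{\Phi(0)\chi(s)},\qquad H(0)=1 .$$
So (i) and (iii) hold.

Up to a constant, $B$ is a product of $\lceil m/2\rceil$ monic real polynomials of degree at most two. Each becomes externally positive when multiplied by one copy of $\Pi(s+\alpha)$.

Next, $\chi$ has at most $q$ pairs of non-real roots $-\alpha-a\pm i\omega$, with $a\ge0$. Combine each pair with one factor $1/(s+\alpha)$. The resulting impulse response is
$$e^{-\alpha t}\int_0^te^{-a\tau}\frac{\sin\omega\tau}{\omega}\,d\tau\ge0 .$$
All remaining factors are real first-order lags. Thus $H$ is a constant multiple of an externally positive function. The constant is positive because $H(0)=1$, which proves (ii). $\square$

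## IV. Fundamental limitations

### A. The location of plant zeros

**Corollary 1.** Problem 1 is feasible if and only if $n_{\rm reg}(\alpha)<\infty$ and, for some $\theta>0$, no plant has a zero in the open sector $|\arg(s+\alpha)|<\theta$.

*Proof.* By Proposition 1, $\Lambda_\alpha<\infty$ exactly when $\delta_*>0$. For $0<\theta<\pi/2$, the sector $|\arg s|<\theta$ is the union of the discs $|s-x|<x\sin\theta$, $x>0$. Now apply Theorem 1. $\square$

The sufficiency here can also be obtained by applying the second-order calculation of [7] to each factor of the numerator. For the usual parametric models, the condition reduces to that of [2].

**Corollary 2.** Suppose the coefficients of $(A,B)$ range over a compact set on which $\deg A$ and $\deg B$ are constant. Then Problem 1 is feasible for some $\alpha>0$ if and only if:

- one controller (2) stabilizes all the plants with unit steady-state gain; and
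- no plant has a zero on $[0,\infty)$.

*Proof.* Necessity follows from Corollary 1. Conversely, by compactness, a stabilizing controller satisfies (i) for all small $\alpha$. The set $Z_{\mathcal P}$ is compact and misses $[0,\infty)$, so it misses a sector with vertex $-\alpha$ when $\alpha$ is small. $\square$

**Example 1 (Zeros escaping to infinity).** The plants
$$\frac{(\tau s-1)^2+\tau^2}{(1+\tau^2)(s+1)^3},\qquad 0\le\tau\le1,$$
are stable, have unit gain and have no real zeros. Their zeros $1/\tau\pm i$ enter every sector in Corollary 1. Hence no finite-order controller solves Problem 1 for this compact family, for any $\alpha$. The assumption on $\deg B$ in Corollary 2 cannot be dropped. $\square$

### B. Controller order

Let $0<\theta\le1$, let $E\subset(0,\infty)$ be nonempty, and consider the plants
$$\frac{(1-s/z)(1-s/\bar z)}{(1+s/\alpha)^3},\qquad z=-\alpha+\rho e^{i\theta},\quad\rho\in E. \tag{10}$$
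The controller $U=R$ shows that $n_{\rm reg}(\alpha)=0$. Theorem 1 therefore gives $n^\star+3\asymp\Lambda_\alpha$. Moreover,
$$g(\xi)\asymp1+g_0(\xi),\qquad g_0(\xi)=\big(\theta+\operatorname{dist}(\xi,\log E)\big)^{-2}.$$

**Example 2 (One frequency range).** Suppose $\log E$ lies in an interval $I$ of length one. Every family in (4) has total length at least one, so $\Lambda_\alpha\le C\int g_0$. The single interval $3I$ gives the reverse inequality. In particular, for $E=[\rho,e^\epsilon\rho]$ with $0\le\epsilon\le1$,
$$n^\star+3\asymp\frac1\theta+\frac{\epsilon}{\theta^2}. \tag{11}$$
For a known plant, the quadratic growth in (1) is thus due to the constant feedforward numerator. For any fixed $\epsilon>0$, no controller (2) avoids it. The transition occurs at $\epsilon\asymp\theta$.

If instead $\log E$ consists of $L$ points equally spaced across $I$, the same integral gives $n^\star+3\asymp\min\{L/\theta,1/\theta^2\}$. $\square$

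**Example 3 (Separated operating points).** Suppose $\log E$ consists of $L$ points at mutual distances at least one. Then
$$n^\star+3\asymp\min\Big\{\frac{\sqrt L}{\theta},\frac1{\theta^2}\Big\}. \tag{12}$$
For the lower bound, center an interval of length $L^{-1/2}$ at each point.

The upper bound $C/\theta^2$ follows from Proposition 1. For the other upper bound, suppose disjoint intervals $I_j$ have averages at least $\lambda$, where $\lambda$ is a large constant times $\sqrt L/\theta$. The integral of $g$ over any unit interval is at most $C/\theta$, so $|I_j|\le C/(\theta\lambda)$. Since $\int g_0\le2L/\theta$, we also have $\sum|I_j|\le CL/(\theta\lambda)$. Hence $\sum|I_j|^2\le CL/(\theta\lambda)^2<1$.

Cascading an optimal prefilter for each operating point costs order $L/\theta$. By (12), a joint design saves a factor of order at least $\sqrt L$. $\square$

### C. Closed-loop decay rate

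Theorem 1 relates the order to the decay rate for every $\alpha$. For fast decay and a bounded set of zeros, the density becomes a single integral.

**Corollary 3.** Suppose $Z_{\mathcal P}$ is nonempty and bounded, and its closure contains no real point. Put
$$J=\int_{-\infty}^{\infty}\frac{dx}{\operatorname{dist}(x,Z_{\mathcal P})^2}.$$
For all sufficiently large $\alpha$, every solution of Problem 1 satisfies $\alpha\le Cm(n_{\rm o}+n_c)/J$, and
$$n^\star(\alpha)\le\tfrac12\big(3n_{\rm reg}(\alpha)+n_{\rm o}\big)+Cm\alpha J .$$

*Proof.* It suffices to show that $\Lambda_\alpha\asymp\alpha J$. Here $d(x)=\operatorname{dist}(x-\alpha,Z_{\mathcal P})$ and $g\,d\xi\ge x\,dx/d(x)^2$, with equality where $g>1$. The interval $[\log(\alpha/2),\log(2\alpha)]$ gives $\Lambda_\alpha\ge\alpha J/4$ for large $\alpha$.

Let $R=\sup_{z\in Z_{\mathcal P}}|z|$. If $g>4$, then $x<2(\alpha+R)$. Hence
$$\Lambda_\alpha\le4+\int_{g>4}g\,d\xi\le4+2(\alpha+R)J.\qquad\square$$

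## V. Conclusion

For an arbitrary family of strictly proper rational plants of bounded order, the cost of monotonic tracking separates from the cost of robust regulation. Up to factors depending on the number of zeros of a single plant, it equals the density (4). This density lies between the linear and the quadratic law in the inverse angle of the zeros, and both extremes occur. The constants in the proofs have not been optimized, so the theorem describes how the order scales and does not give its exact value.

## Appendix

### A. Three auxiliary facts

**Selection.** *Let $\delta$ be positive and continuous on a compact set $E\subset\mathbb R$, and let $\rho>0$. There are finitely many $\xi_j\in E$, with $\delta_j=\delta(\xi_j)$, whose windows $U_j=(\xi_j-\rho\delta_j,\xi_j+\rho\delta_j)$ are disjoint, and such that every $\xi\in E$ has an index $j$ with*
$$\delta_j\le\delta(\xi),\qquad|\xi-\xi_j|\le2\rho\,\delta(\xi). \tag{13}$$

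Choose the points successively, each minimizing $\delta$ among the points whose windows miss the earlier windows. The process stops because $\min_E\delta>0$. For a given $\xi$, the first selected window that meets its window gives (13).

**A bound for polynomials.** *Let the real polynomial $p$ have no root in the disjoint intervals $[a_j,b_j]$. Then*
$$\sum_j\int_{a_j}^{b_j}\sqrt{(b_j-x)(x-a_j)}\;(\log|p|)''(x)\,dx\le\pi\deg p. \tag{14}$$

For $\zeta\notin[a,b]$, differentiate the identity
$$\int_a^b\frac{\sqrt{(b-x)(x-a)}}{\zeta-x}\,dx=\pi\Big(\zeta-\frac{a+b}2-\sqrt{(\zeta-a)(\zeta-b)}\Big).$$
This shows that a root $\zeta$ contributes $\pi\big(1-\frac12\operatorname{Re}(w+w^{-1})\big)$ to the integral over $[a,b]$ in (14), where $w=\sqrt{(\zeta-b)/(\zeta-a)}$. We have $|\arg w|=\vartheta/2$, where $\vartheta$ is the angle that $[a,b]$ subtends at $\zeta$. The contribution is therefore at most $\pi(1-\cos(\vartheta/2))\le\vartheta$. The angles subtended by disjoint intervals add up to at most $\pi$, which proves (14).

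**An area bound.** *Let $f$ be a compactly supported positive measure of mass $a$ on $\mathbb R$. Then*
$$\operatorname{area}\Big\{\zeta:\ \operatorname{Im}\zeta>0,\ \int\frac{df(\xi)}{|\zeta-\xi|^2}>1\Big\}\le\pi a. \tag{15}$$

This is a form of the comparison between area and half-plane capacity [13]. To prove it, write $y=\operatorname{Im}\zeta$. The function $u=y\int|\zeta-\xi|^{-2}df$ is harmonic in the upper half-plane, so $w=\min(u,y)$ is superharmonic. A nonnegative harmonic minorant of $w$ is at most $y$, and hence is a multiple of $y$. It is zero because $u(iY)\to0$ as $Y\to\infty$.

Thus $w$ is the Green potential of $\mu=-\Delta w$, with kernel $\Gamma(\zeta,\eta)=\frac1{2\pi}\log\big|\frac{\zeta-\bar\eta}{\zeta-\eta}\big|$, and $\iint|\nabla w|^2=\int w\,d\mu$; see [14]. Since $\pi Y\,\Gamma(iY,\eta)\to\operatorname{Im}\eta$, Fatou's lemma gives
$$\int w\,d\mu\le\int y\,d\mu\le\lim_{Y\to\infty}\pi Yu(iY)=\pi a .$$
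On the set in (15) we have $w=y$ and $|\nabla w|=1$. This proves (15).

### B. Proof of Lemma 1

For each pair, write $H=BN/\chi$ and $\psi=\log H$ on $(0,\infty)$. By (3), $\psi$ is convex and $BN$ has no positive root. Fix one pair $(B_0,\chi_0)$, with corresponding function $\psi_0$, and set
$$v(x)=\psi_0''(x)+\frac{2n}{x^2},\qquad W(\xi)=x^2v(x)\ge2n\qquad(x=e^\xi).$$
Every $\chi$ satisfies $|(\log|\chi|)''|\le n/x^2$. Hence
$$\psi''\le v+(\log|B/B_0|)'',\qquad v\le(\log|B_0N|)''+\frac{3n}{x^2}. \tag{16}$$

*Step 1: a zero of any plant forces $W$ to be large nearby.* Fix a smooth $\varphi$ with $0\le\varphi\le1$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. The Cauchy transform of $\varphi'$ is bounded. Integration by parts therefore gives an absolute constant $C_0\ge1$ such that
$$\Big|\int\varphi\Big(\frac{t-x}{R}\Big)\,\partial_t^2\log|t-\zeta|\,dt\Big|\le\frac{C_0}R,\qquad\zeta\notin[x-R,x+R]. \tag{17}$$

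Put $M=4C_0m$. Suppose some $B$ has a root $z$ with $r=|z-x|<x/M$. Then $z$ and $\bar z$ are distinct zeros of the corresponding $H$. Jensen's formula on $|s-x|=2r$ and (3) give
$$2\log2\le\tfrac12\big[\psi(x+2r)+\psi(x-2r)-2\psi(x)\big]\le r\int_{x-2r}^{x+2r}\psi''.$$
Integrate the first inequality of (16) against the cutoff in (17), with $R=Mr$. Since $\psi''\ge0$, we obtain
$$\int_{x-Mr}^{x+Mr}v\ge\frac1r-\frac{2mC_0}{Mr}=\frac1{2r}.$$
As $v$ is continuous, this shows that $d(x)>0$.

We claim that, with $\rho=2M$,
$$\int_{\xi-\rho\delta(\xi)}^{\xi+\rho\delta(\xi)}W\ge\frac c{\delta(\xi)}\qquad\text{for every }\xi. \tag{18}$$
If $\delta(\xi)\le1/(2M)$, let $r$ tend to $d(x)$ and change to logarithmic coordinates. This gives the lower bound $1/(4\delta(\xi))$. Otherwise $W\ge2n$ gives the lower bound $8Mn\delta(\xi)\ge2n/(M\delta(\xi))$, which suffices because $n\ge m$.

*Step 2: passing from $g$ to $W$.* We show that a compact interval $I$ with $\langle g\rangle_I\ge\lambda$ lies in an interval $I^*$ with
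$$\langle W\rangle_{I^*}\ge\lambda':=c\lambda/m. \tag{19}$$
Apply the selection of Appendix A to $I$, with the $\rho$ of Step 1.

If a selected window has radius at least $|I|$, it is the only one, and its center $\xi_1$ minimizes $\delta$ on $I$. By (18), its closure has $W$-average at least $c/(2\rho\delta_1^2)\ge c\lambda/m$, so it serves as $I^*$.

Otherwise all the windows lie in $3I$. Then (13) and (18) give
$$\int_Ig\le\sum_j\int_{\mathbb R}\min\Big\{\frac1{\delta_j^2},\frac{4\rho^2}{(\xi-\xi_j)^2}\Big\}d\xi=\sum_j\frac{8\rho}{\delta_j}\le Cm\int_{3I}W,$$
and we take $I^*=3I$.

*Step 3: counting zeros.* Let $I_j$ be a family in (4), with all averages at least $\lambda$. By the finite Vitali lemma, we can select some of the $I_j^*$ so that their doubles are disjoint and every $I_j$ lies in a selected $6I_i^*$. Since the $I_j$ are disjoint, the selected lengths $\ell_i=|I_i^*|$ satisfy $\sum\ell_i^2\ge1/36$.

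If some $\ell_i>1$, replace the whole selection by one subinterval of $I_i^*$ that has length in $[\frac12,1]$ and still satisfies (19). So we may assume that all $\ell_i\le1$.

Let $[a_i,b_i]=\exp(2I_i^*)$ and $\varphi_i(x)=\sqrt{(b_i-x)(x-a_i)}$. Then $\varphi_i(x)\le C\ell_ix$ on $[a_i,b_i]$, and $\varphi_i(x)\ge c\ell_ix$ on $\exp(I_i^*)$. Since $\deg(B_0N)\le n$, inequalities (19), (16) and (14) give
$$c\lambda'\sum_i\ell_i^2\le\sum_i\int_{a_i}^{b_i}\varphi_iv\,dx\le\pi n+Cn\sum_i\ell_i^2 .$$
Hence $\lambda'\le Cn$, that is, $\lambda\le Cmn$. $\square$

### C. Proof of Lemma 2

Write $S_k=\sigma/R_k$, where
$$\sigma(s)=\frac{\sinh\pi s}{\pi s},\qquad R_k(s)=\prod_{l>k}\Big(1+\frac{s^2}{l^2}\Big).$$
The elementary bounds $\sin^2\pi y\le\pi^2y^2/(1+y^2)$ and $\sinh^2\pi x\ge\pi^2x^2(1+x^2)$ give
$$\frac{|\sigma(x+iy)|^2}{\sigma(x)^2}=\frac{1+\sin^2\pi y/\sinh^2\pi x}{1+y^2/x^2}\le\Big(1+\frac{y^2}{1+x^2}\Big)^{-1}, \tag{20}$$
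where $x=0$ is covered by continuity. In the strip $|\operatorname{Im}s|\le k/2$,
$$|(\log R_k)''(s)|\le\sum_{l>k}\frac2{(l-k/2)^2}\le\frac4k. \tag{21}$$
We prove (5) in three cases.

*Case 1: $|x|\ge k$.* Since $|(x+iy)^2+l^2|\le x^2+y^2+l^2$, the left side of (5) is at most $k\log(1+y^2/x^2)$. Both $\log(1+y^2/x^2)$ and $\log(1+y^2/(1+x^2))$ are at most $2\log(1+y^2/(k^2+x^2))$. This gives (5).

*Case 2: $|x|\le k$ and $|y|\le k/2$.* The number $(\log R_k)'(x)$ is real, so (21) gives $\big|\log|R_k(x+iy)/R_k(x)|\big|\le2y^2/k$. Together with (20), this gives (5).

*Case 3: $|x|\le k$ and $|y|\ge k/2$.* Here $S_k(x)\ge1$ and
$$|S_k(x+iy)|\le\frac{(9y^2)^k}{k!^2}\le\Big(\frac{9e^2y^2}{k^2}\Big)^k.$$
Also $\log(1+y^2)\le2\log k+\log(1+y^2/k^2)$. Since $y^2/(k^2+x^2)\ge y^2/(2k^2)\ge1/8$, inequality (5) follows.

The disc in the lemma contains none of the points $\pm il$, $l\ge1$. If $|x|\ge k$, then $|\operatorname{Re}s|\ge|x|/2$ in the disc, so $|(\log S_k)''|\le8k/x^2$. If $|x|\le k$, the disc lies in the strip of (21), and in the disc
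$$|(\log\sigma)''(s)|=\Big|\frac1{s^2}-\frac{\pi^2}{\sinh^2\pi s}\Big|\le\frac C{1+x^2}.$$
This proves (6). $\square$

### D. Proof of Lemma 3

By (4), any finite family of disjoint intervals with averages at least $\lambda$ has $\sum|I|^2<1$. In particular, every unit interval has average less than $\lambda$. Proposition 1 gives $\delta>0$.

*Step 1: the centers.* Put $\epsilon=1/(10\sqrt\lambda)$ and $E=\{\xi:\delta(\xi)\le\epsilon\}$. Within distance $3\epsilon$ of $E$ we have $\delta\le7\epsilon$, and hence $g>\lambda$. So $E$ is compact, since otherwise it would give infinitely many disjoint intervals of length $\epsilon$ with averages above $\lambda$.

Apply the selection of Appendix A to $E$ with $\rho=1$, and put $x_j=e^{\xi_j}$ and $r_j=\delta_jx_j$. If $\log x\notin E$, the term $\lambda/x^2$ gives (7). If $\log x\in E$, then (13) provides an index with $r_j+|x-x_j|\le Cd(x)$, which again gives (7).

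If $E$ is empty, the proof is complete. Otherwise note that $\delta\le3\delta_j$ on $U_j$, so
$$\int_{U_j}g\ge\frac2{9\delta_j}. \tag{22}$$

*Step 2: a cover of the windows.* Let $\mathcal I$ be the family of maximal dyadic intervals of length at most one on which the average of $g$ exceeds $\lambda$. They cover every $U_j$, and
$$\int_Ig\le2\lambda|I|\quad(I\in\mathcal I),\qquad\sum_{I\in\mathcal I}|I|^2\le1. \tag{23}$$
If $I\in\mathcal I$ meets $U_j$, then $|I|>\epsilon\ge\delta_j$. Otherwise its parent would lie within $3\epsilon$ of $\xi_j$, contrary to maximality.

*Step 3: a family of candidate heights.* Let $X$ be the convex hull of the $\xi_j$. For a probability measure $f$ on $X$, let $\ell_j(f)$ be the least $\ell\ge\delta_j$ such that
$$\int\frac{df(\xi)}{\ell^2+(\xi-\xi_j)^2}\le1. \tag{24}$$
The integral is jointly continuous in $(\ell,f)$ for the weak topology, and strictly decreasing in $\ell$. Hence $\ell_j(f)$ lies in $[\delta_j,1]$ and is continuous in $f$. We claim that, for every $f$,
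$$\sum_j\frac{\ell_j(f)}{\delta_j}\le C\lambda. \tag{25}$$

For $I\in\mathcal I$, let $\ell_I$ be the largest $\ell_j(f)$ such that $U_j$ meets $I$, or zero if there is none. By (22) and (23), the sum in (25) is at most $9\lambda\sum_I|I|\ell_I$. The intervals with $\ell_I\le|I|$ contribute at most one to $\sum_I|I|\ell_I$.

Suppose instead that $\ell_I=\ell_j>|I|$. Then $\ell_j>\delta_j$ by Step 2, so equality holds in (24). Every $\zeta$ in the rectangle $I\times(0,\ell_j)$ has $|\operatorname{Re}\zeta-\xi_j|\le2\ell_j$. Consequently
$$|\zeta-\xi|^2\le9\big(\ell_j^2+(\xi-\xi_j)^2\big)\qquad(\xi\in\mathbb R).$$
The rectangle therefore lies in the set (15) for the measure $10f$. These rectangles are disjoint, so their areas $|I|\ell_I$ add up to at most $10\pi$. This proves (25).

*Step 4: the choice of heights.* Define
$$T_f(\xi)=\sum_j\frac{\ell_j(f)/\delta_j}{\ell_j(f)^2+(\xi-\xi_j)^2}.$$
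By (24) and (25), $\int T_f\,df\le C\lambda$ for every $f$.

Fan's inequality [15] states the following. Let $\Theta(f,f')$ be a real function on the square of a nonempty compact convex subset of a Hausdorff topological vector space. If $\Theta$ is lower semicontinuous in $f$ and concave in $f'$, then
$$\min_f\sup_{f'}\Theta(f,f')\le\sup_f\Theta(f,f).$$
Apply it to $\Theta(f,f')=\int T_f\,df'$ on the probability measures on $X$. Taking point masses for $f'$, we obtain an $f$ with $T_f\le C\lambda$ on $X$. The same bound holds on $\mathbb R$, because $T_f$ decreases away from $X$.

For this $f$, set $k_j=\lceil\ell_j/\delta_j\rceil\le2\ell_j/\delta_j$. The first bound in (8) follows from (25). For the second, let $x=e^\xi$. If $|\xi-\xi_j|\le1$, then
$$k_j^2r_j^2+(x-x_j)^2\ge cx^2\big(\ell_j^2+(\xi-\xi_j)^2\big),$$
so these indices contribute at most $CT_f(\xi)/x^2$. All other indices have $|x-x_j|\ge x/2$ and contribute at most $4\sum k_j/x^2$. This proves (8). $\square$

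### E. Proof of Lemma 4

With the data of Lemma 3, define
$$Q(s)=s^{-p}\prod_jS_{k_j}\Big(\frac{s-x_j}{r_j}\Big),\qquad p=\lceil C_1\lambda\rceil,$$
where $C_1$ is a large absolute constant. By (8), $Q$ is strictly proper. It is positive on $(0,\infty)$. We will take $\Pi=Q^K$ for an absolute integer $K$.

*Step 1: estimates for $Q$.* Fix $x>0$ and put $a_j^2=k_j^2r_j^2+(x-x_j)^2$. Bernoulli's inequality and (8) give
$$\sum_jk_j\log\Big(1+\frac{y^2}{a_j^2}\Big)\le\sum_jk_j\Big(1+\frac{x^2}{a_j^2}\Big)\log\Big(1+\frac{y^2}{x^2}\Big)\le C\lambda\log\Big(1+\frac{y^2}{x^2}\Big).$$
For large $C_1$, the factor $s^{-p}$ therefore absorbs all the positive terms coming from (5). This leaves
$$\frac{Q(x)^2}{|Q(x+iy)|^2}\ge\Big(1+\frac{y^2}{x^2}\Big)^{\lambda}\prod_j\Big(1+\frac{y^2}{r_j^2+(x-x_j)^2}\Big)\ge1+V(x)y^2. \tag{26}$$

Write $V=V(x)$. The disc $|s-x|\le1/(4\sqrt V)$ lies in $|s-x|\le x/4$ and, after rescaling, in each of the discs of Lemma 2. So $\log Q$ is analytic there, and (6) and (8) give $|(\log Q)''|\le CV$. By Cauchy's estimate,
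$$|(\log Q)'''(s)|\le CV^{3/2}\qquad\text{for }|s-x|\le1/(8\sqrt V). \tag{27}$$
Letting $y\to0$ in (26) shows that $(\log Q)''(x)=\kappa V$ with $1\le\kappa\le C$.

*Step 2: positivity.* Let $b$ be as in the lemma and let $K\ge4$. By (7), $Z$ has no positive point, so $b>0$ on $(0,\infty)$. The function $bQ^K$ has relative degree at least two. Let $h$ be its impulse response, and fix $t>0$.

The function $-(\log Q)'(x)$ tends to $+\infty$ as $x\to0$ and to $0$ as $x\to\infty$. Hence we can choose $x>0$ with $t=-K(\log Q)'(x)$. Invert the Laplace transform on $\operatorname{Re}s=x$ and substitute $y=\eta/\sqrt{KV}$:
$$h(t)=\frac{b(x)Q(x)^Ke^{xt}}{2\pi\sqrt{KV}}\int_{\mathbb R}\Psi(\eta)\,d\eta,\qquad\Psi(\eta)=\frac{b(x+iy)}{b(x)}\Big(\frac{Q(x+iy)}{Q(x)}\Big)^Ke^{iyt}.$$

By (7), each root $z$ of $b$ satisfies $|y|/|x-z|\le C|\eta|/\sqrt K$. Together with (26), this gives
$$|\Psi(\eta)|\le C(1+\eta^2/K)^{1-K/2}\le\frac C{1+\eta^2/4}. \tag{28}$$
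On any fixed bounded range of $\eta$, Taylor's formula and (27) give
$$\Psi(\eta)=e^{-\kappa\eta^2/2}\big(1+O(K^{-1/2})\big),$$
uniformly in $Z$, $b$ and $t$. By (28), it follows that $\int\Psi\,d\eta-\sqrt{2\pi/\kappa}\to0$ as $K\to\infty$, with the same uniformity.

Since $\kappa\le C$, one absolute value of $K$ makes $h(t)>0$ for all $Z$, $b$ and $t>0$. The function $\Pi=Q^K$ has order $Kp\le C\Lambda(Z)$, as required. $\square$
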